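# The Price of Short Delay in the Decomposition of Belief Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

The tradeoff between the total number of states of a decomposed belief network and its propagation delay is studied. Let $F(N,d)$ be the number of states that a junction tree with at most $d$ levels needs in the worst case, over networks that have some junction tree with at most $N$ states. For $250\log N\le d\le N/2$ it is shown that

$$F(N,d)=\Theta\left(\frac{N^2}{d\log(N/d)}+\frac{N^3}{d^5\log^3N}\right).$$

For every $d$, the logarithm of $F(N,d)$ is determined up to a constant factor. A tight formula is also given for sufficiently large networks with a bound on the clique state size. When the levels are processed one after another, each shared among $2\le p\le N^{3/2}$ processors, the speedup that the best decomposition can guarantee is $\Theta(\sqrt{p\log p})$.

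## 1 Introduction

Reasoning in a decomposed belief network has two costs. The probabilities of all states of all subspaces must be calculated, and the results must travel through the junction tree. More processors reduce the first cost, but only a shallower tree reduces the second.

Wen (1990) proposed minimizing the total number of states, and noticed that this does not fix the delay. His network of 24 binary variables decomposes into 22 subspaces of 8 states, or into 11 subspaces of 16 states, so half of its delay can be removed for free. Larger reductions can be very expensive. A binary Markov chain of order 10 on a million variables has a decomposition with fewer than $2.1\times10^9$ states. By Lemma 4.2 below, every decomposition of it with at most 1000 levels has more than $10^{12}$.

This raises the following issues:

- If a network can be decomposed with $N$ states, how many states may be needed to bring its delay down to $d$?
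- What changes if the maximal clique state size is also bounded?
- How much speedup can $p$ processors guarantee, if the decomposition is chosen to suit them?

Earlier work treats related questions:

1. Wen (1990) points out the need for a tradeoff but does not quantify it. Bodlaender and Fomin (2002) study the minimum total number of states with no constraint on delay.

2. Bodlaender (1988) shows that logarithmic depth can be reached by about tripling the width. Pennock (1998) performs inference in time $O(w\log n)$ with $r^{3w}n$ processors, for $n$ variables with $r$ values, induced width $w$, and a constant number of evidence variables.

3. The closest work is that of Bodlaender and Hagerup (1998), who determine the worst-case tradeoff between width and diameter. For fixed treewidth $k$ and fixed allowed width, the diameter is $\Theta(n)$ up to width $2k-1$, $\Theta(\sqrt n)$ from $2k$ to $3k-2$, and $\Theta(\log n)$ from $3k-1$. The exponents 2 and 3 in our formula reflect their thresholds.

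4. Bhargav et al. (2025) study the least width at a fixed depth, with complete trees as hard examples, and relate it to monotone circuits.

These results on depth all measure the largest subspace. They do not say how many subspaces must be large. Charging every subspace the largest size is also wasteful, since the number of subspaces and the largest state size can both be of order $N$.

In this paper we settle the three issues for the total number of states, in the ranges stated in Section 5. For $d=N^\delta$ with $0<\delta\le1$, the worst case is $N^{\max(2-\delta,\,3-5\delta)+o(1)}$, so the price of delay changes sharply near $d=N^{1/4}$. The upper bounds allow variables with any numbers of values. The lower bounds use only binary variables and apply to all decompositions.

## 2 Belief Networks and Their Decompositions

A belief network is represented by its moral graph $G=(V,E)$. Every variable has at least two values. For $X\subseteq V$, the *weight* $w(X)$ is the number of joint states of $X$, with $w(\emptyset)=1$. The number of *bits* of $X$ is $\|X\|=\log w(X)$, and $\sigma X$ is the set of neighbors of $X$ outside $X$. Logarithms are to base 2.

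**Definition 2.1:**

1. A *decomposition* of $G$ is a rooted tree whose nodes carry subsets of $V$, called *subspaces*. Every variable and every edge must lie in some subspace. The nodes containing any given variable must form a subtree (the *running intersection property*).
2. The *total number of states* $s(T)$ of a family $T$ of subspaces is the sum of their weights.
3. The *delay* of a decomposition is its number of levels, the root being on level 1.
4. The *separator* of a node is the intersection of its subspace with that of its parent. The separator of the root is empty.
5. A decomposition is *reduced* if no subspace is contained in an adjacent one.

Any decomposition can be reduced by contracting edges, which increases neither its states nor its delay. A reduced decomposition is a junction tree of the maximal cliques of a triangulation. Each of its nodes has a variable outside its separator, so it has at most $|V|$ nodes.

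Wen's examples are chains, counted from end to end. A tree can be rooted with at most $d$ levels exactly when its longest path has at most $2d-1$ nodes, so the two counts translate directly.

**Definition 2.2:** $S(G)$ is the least total number of states of a decomposition of $G$, and $S(G,d)$ is the least among decompositions of delay at most $d$. Put

$$F(N,d)=\max\{S(G,d)\mid S(G)\le N\}.$$

We write $\lg y=\max(1,\log y)$ and $\psi(y)=y/\lg y$. For $0<z\le1$ we have $\lg y\le\lg(zy)+\log(1/z)$, and hence

$$\psi(zy)\le z\,(1+\log(1/z))\,\psi(y)=O(z^{0.9})\,\psi(y).\tag{1}$$

All implied constants are absolute.

## 3 Basic Techniques of Delay Reduction

Fix a reduced decomposition $T$. We first shorten its paths and then assemble them.

### 3.1 Chains and Covers

**Definition 3.1:**

1. A *chain* is the sequence $B_1,\dots,B_m$ of subspaces on a downward path of $T$. The separator of $B_i$ is denoted by $R_{i-1}$, and $R_m$ is a prescribed subset of $B_m$.
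2. A *block* is a run $B_i,\dots,B_j$. Its *ends* are $R_{i-1}$ and $R_j$. Its *interior* separators are $R_i,\dots,R_{j-1}$.
3. A *cover* of a connected part of $T$ is a rooted tree of subspaces with the running intersection property. It uses only variables of that part, and each subspace of the part is contained in one of its nodes.
4. A cover of a block is *closed* if its root contains both ends.

A cover of all of $T$ is a decomposition of $G$. Put $\ell_i=\|B_i-R_{i-1}\|\ge1$. Then

$$w(B_i)=2^{\ell_i}w(R_{i-1})\ge\ell_i\,w(R_{i-1}).\tag{2}$$

We use four operations.

- **Merge.** The union of a block is a closed cover with one node.
- **Hang.** Divide a block into consecutive groups with unions $A_1,\dots,A_q$, and let $R$ be its right end. The path $A_1\cup R,\dots,A_q\cup R$, rooted at its first node, is a closed cover. It has $q$ levels and at most $w(R)\sum_j w(A_j)$ states. We say that it *carries* $R$. The left end can be carried symmetrically.
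- **Join.** Take closed covers of adjacent blocks with ends $R,R'$ and $R',R''$, and put both below a new root $R\cup R'\cup R''$. This is a closed cover of the combined block.
- **Link.** Take closed covers of consecutive blocks and connect their roots in a path, rooted at the first. This is a cover of the combined block.

Join and Link preserve running intersection because a variable occurring in two blocks lies in every separator between them.

The first lemma says that a block with no light separator has a small union.

**Lemma 3.1:** Let $I$ be a block of between 2 and $h$ subspaces, with $s(I)\le W$. Then $I$ can be divided into at most two blocks that have closed covers of at most $h$ levels, with at most $2W\psi(W)$ states in all.

**Proof:** We have $W\ge4$. Let $R$ be a lightest interior separator.

- If $w(R)\le2\psi(W)$, divide $I$ at $R$. Hang both parts carrying $R$, with one subspace per group.
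- Otherwise, by (2), the $\ell_i$ of all subspaces but the first sum to at most $W/w(R)<\frac12\log W$. Merging gives at most $W^{3/2}\le2W\psi(W)$ states. □

The next lemma selects a sparse set of cheap separators. They play a role like that of the sampled vertices in the parallel search of Ullman and Yannakakis (1991).

**Lemma 3.2:** Let $h,\lambda$ be positive integers. A chain with $s$ states can be cut into blocks, called *pieces*, at interior separators, called *pivots*, so that:

1. the weights of the pivots sum to at most $s/(h\lambda)$;
2. each piece has at most $2h\lambda$ subspaces;
3. a piece $I$ with right end $R$ has a closed cover with at most $2h+2$ levels and at most $2^\lambda w(R)s(I)$ states.

**Proof:** Divide the chain from left to right into segments, completing a segment as soon as its $\ell_i$ sum to at least $h\lambda$. The last segment may be incomplete. Each segment has at most $h\lambda$ subspaces.

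In each complete segment choose the $B_i$ with the least $w(R_{i-1})$, and make $R_{i-1}$ a pivot unless $i=1$. By (2), the segment has at least $h\lambda\,w(R_{i-1})$ states. This proves 1. Every piece lies within two consecutive segments, which proves 2.

Give each subspace the label $\lfloor y/\lambda\rfloor$, where $y$ is the sum of the $\ell_i$ in its segment up to and including it. Equal labels divide a segment into at most $h+1$ groups. These divide a piece into at most $2h+2$ groups. In each of them, the $\ell_i$ of all subspaces but the first sum to less than $\lambda$, so the union weighs at most $2^\lambda$ times the first subspace. Hanging these groups proves 3. □

### 3.2 Shortening a Chain

We use a theorem of Gilbert and Moore (1959). For positive numbers $p_1,\dots,p_r$ with sum at most 1, there is a full binary tree whose $j$-th leaf from the left is at distance at most $\log(1/p_j)+2$ from the root.

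**Lemma 3.3:** Consider a chain with $s$ states and $R_m=\emptyset$. Let $\mu_i\ge w(B_i)$ be numbers with sum $U$, and let $h$ be a positive integer. The chain has a cover such that:

1. the root contains $R_0$;
2. there are at most $26h+\log U$ levels, and $B_i$ is contained in a node on level at most $26h+\log(U/\mu_i)$;
3. the number of states is at most $s+O\big(U\psi(U/h)+\psi(U)^3/h^5\big)$.

**Proof:** Put $\lambda=\lceil(\log U)/5\rceil$ and $\tau=U/(h^2\lambda)$.

If $U\ge h^2$, apply Lemma 3.2, and call a pivot *light* if it weighs at most $\tau$. At most $h$ pivots are not light. The pieces are of three types.

- **Type A:** both ends are light pivots. These pieces form at most $h+1$ maximal runs, since a pivot that is not light lies between any two runs.
- **Type B:** the piece is not of type A, and its right end weighs at most $U/h^2$. There are at most $2h+2$ such pieces.
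- **Type C:** the right end weighs more than $U/h^2$. This end is a pivot, since $w(R_m)=1$. So there are at most $h/\lambda$ such pieces.

If $U<h^2$, treat the whole chain as one piece of type C. In either case there are at most $h$ pieces of type C, with at most $2h^2$ subspaces in all.

*Types A and B.* Use the closed covers of Lemma 3.2. Together they have at most $2^\lambda U^2/h^2$ states.

Combine the covers in each run of type A by Join operations along a Gilbert–Moore tree, where $p_j$ is the sum of $\mu_i/U$ over the $j$-th piece. Each pivot is the middle separator of at most one Join, and the two outer separators are light. So the new nodes have at most

$$\tau^2\cdot\frac U{h\lambda}=\frac{U^3}{h^5\lambda^3}=O\big(\psi(U)^3/h^5\big)$$

states.

*Type C.* Put $W=U/h$, and give a subspace $B$ the load $w(B)/W+1/h$. The total load is at most $3h$. Divide each piece greedily into maximal blocks of load at most 1, letting a subspace of larger load form a block by itself. Two consecutive blocks of a piece have combined load more than 1, so there are at most $7h$ blocks.

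A block with one subspace is its own closed cover. Lemma 3.1 applies to all the other blocks. We obtain at most $14h$ closed covers, each of at most $h$ levels, with at most $s+14U\psi(U/h)$ states in all.

*Assembly.* We now have at most $(h+1)+(2h+2)+14h\le20h$ closed covers. Link them, which gives 1. The levels used by the piece containing $B_i$ end by level

$$20h+(\log(U/\mu_i)+2)+(2h+2)\le26h+\log(U/\mu_i),$$

which gives 2.

It remains to absorb the term $2^\lambda U^2/h^2\le2U^{11/5}/h^2$. A sum of two terms is at least any weighted geometric mean of them, so

$$U\psi(U/h)+\frac{\psi(U)^3}{h^5}\ \ge\ \left(\frac{U^2}{h\log U}\right)^{3/4}\left(\frac{U^3}{h^5\log^3U}\right)^{1/4}=\frac{U^{9/4}}{h^2\log^{3/2}U}.$$

Since $11/5<9/4$, this gives 3. □

### 3.3 Shortening a Tree

**Theorem 3.4:** Let $T'$ consist of a node of $T$ and all its descendants. Suppose $s(T')\le N$ and $d\ge250\log N$. Then $T'$ has a cover with at most $d$ levels and

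$$O\big(N+N\psi(N/d)+\psi(N)^3/d^5\big)$$

states, whose root contains the separator of the top node of $T'$.

**Proof:** We use heavy paths (Sleator and Tarjan, 1983). Partition $T'$ into chains by continuing from each node to a child whose subtree has the most states. For a chain $P$, let $U_P$ be the number of states in the subtree at its top node, and put $x_P=U_P/N$.

The *rank* of $P$ is the number of other chains met on the way to the top of $T'$. A chain of rank $j$ has $x_P\le2^{-j}$. Since $U_P\ge2$, there are at most $\log N$ ranks.

Put $h=\lfloor d/250\rfloor$ and $h_P=\lceil h\,x_P^{1/5}\rceil$. Apply Lemma 3.3 to $P$ with parameter $h_P$. Take $\mu_i$ to be $w(B_i)$ plus the states of the subtrees that leave $P$ at $B_i$, so that $U=U_P$.

If a chain leaves $P$ at $B_i$, attach the root of its cover below the node containing $B_i$ given by the lemma. Both ends of the new edge contain the separator of the old one, so running intersection holds.

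*Delay.* A downward path passes through the covers of chains $P_0,\dots,P_q$. Its number of nodes is at most

$$26\sum_{j\le q}h_{P_j}+\sum_{j<q}\log\frac{U_{P_j}}{U_{P_{j+1}}}+\log U_{P_q}\ \le\ 26h\sum_{j\ge0}2^{-j/5}+27\log N.$$

This is at most $201h+27\log N\le d$.

*States.* The terms $s$ of Lemma 3.3 sum to at most $N$. We have $U_P/h_P\le x_P^{4/5}N/h$ and $h_P^5\ge x_Ph^5$. By (1), the other terms for $P$ amount to

$$O(x_P^{3/2})\big(N\psi(N/h)+\psi(N)^3/h^5\big).$$

Chains of equal rank have disjoint subtrees, so $\sum_Px_P^{3/2}\le\sum_j2^{-j/2}=O(1)$. Finally, $h=\Theta(d)$. □

## 4 Networks That Resist Delay Reduction

In this section $G$ is connected and its variables are binary. Fix any decomposition with delay at most $d$ and $S$ states. We analyze it by the usual recursion into components.

**Definition 4.1:** The nodes meeting a nonempty connected set $C\subseteq V$ form a subtree. Let $t(C)$ be its top node, and let $X(C)$ be the set of variables of $C$ at that node. The *regions* form a rooted tree. Its root is $V$, and the children of $C$ are the components of $C-X(C)$. Put $b(C)=|\sigma C|+|X(C)|$.

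The sets $X(C)$ are nonempty and partition $V$. Distinct regions on one level are disjoint and nonadjacent.

**Lemma 4.1:** The tree of regions has at most $d$ levels, the subspace at $t(C)$ contains $\sigma C\cup X(C)$, and $\sum_C2^{b(C)}\le S$.

**Proof:** If $C'$ is a child of $C$, then $t(C')$ is a proper descendant of $t(C)$. This bounds the levels.

A neighbor of $C$ belongs to $X(C^*)$ for a proper ancestor $C^*$ of $C$, so it occurs at a proper ancestor of $t(C)$. It also occurs together with a variable of $C$, at or below $t(C)$. Hence it lies in the separator of $t(C)$.

Now fix a node $t$ with subspace $B$ and separator $R$. The regions with $t(C)=t$ have $\sigma C\subseteq R$, and their sets $X(C)$ are disjoint nonempty subsets of $B-R$. A sum of numbers that are all at least 2 is at most their product. So these regions contribute at most $2^{|B|}$ to the sum. □

### 4.1 Markov Chains

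Let $M_{n,k}$ be the moral graph of a binary Markov chain of order $k$. Its variables are $x_1,\dots,x_n$, and $x_i,x_j$ are adjacent when $0<|i-j|\le k$. Clearly $S(M_{n,k})\le n2^{k+1}$.

**Lemma 4.2:** Let $n>k\ge1$ and $\lambda=\lceil\lg(2^k/d)\rceil$. Then

$$S(M_{n,k},d)\ge4^k(n-4kd),\tag{3}$$

$$S(M_{n,k},d)\ge\frac{8^k(n-10kd^2)}{7d\lambda}.\tag{4}$$

**Proof:** Call a region *outer* if it contains one of the first $k$ or last $k$ variables, and *inner* otherwise. These two sets of variables are cliques. So there are at most two outer regions on each level, and at most $2d-1$ in all.

An inner region has $k$ neighbors before its first variable and $k$ after its last. Hence

$$2^{b(C)}\ge4^k2^{|X(C)|}\ge4^k|X(C)|\qquad(C\text{ inner}).$$

An outer region has $2^{b(C)}\ge2^{|X(C)|}\ge4^k(|X(C)|-2k)$. Summing over all regions and using Lemma 4.1 proves (3).

For (4), suppose $C$ has $r$ children. In a connected set, consecutive indices differ by at most $k$. Since the children are nonadjacent, they span disjoint intervals separated by gaps of at least $k$ variables. The first $k$ variables of each gap are adjacent to a child and belong to no child, so they lie in $\sigma C\cup X(C)$. Therefore

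$$b(C)\ge(r-1)k,\qquad\text{and}\qquad b(C)\ge(r+1)k\ \text{ if }C\text{ is inner}.$$

Put $y=S/8^k$. Call $C$ *big* if $b(C)\ge3k$, and let $Q$ be the sum of $b(C)$ over big regions. The function $2^b/b$ is nondecreasing on the positive integers, so $Q\le3ky$.

A region that is not big has at most one child if it is inner, and at most three if it is outer. The tree of regions therefore has at most $1+2(2d-1)+Q/k\le4d+3y$ leaves. It thus has at most $d(4d+3y)$ regions.

Now count the variables in the sets $X(C)$.

- Outer regions contribute at most $6kd+Q\le6kd+3ky$.
- An inner region with $|X(C)|\ge\lambda$ has $2^{b(C)}\ge4^k|X(C)|2^\lambda/\lambda\ge8^k|X(C)|/(d\lambda)$. Such regions contribute at most $d\lambda y$.
- The remaining regions contribute at most $\lambda d(4d+3y)$.

Since $\lambda\le k\le\lambda+\log d\le d\lambda$, we obtain $n\le10kd^2+7d\lambda y$, which is (4). □

### 4.2 Tapered Trees

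For very short delays we need a different network. Take a complete binary tree with $2^H$ leaves. Replace each node of height $g$ by a clique of $\lfloor g/4\rfloor+1$ binary variables, and join the cliques of adjacent nodes completely. Call the result $G_H$. It is chordal, and hence a moral graph. Using one subspace for each edge of the tree gives

$$S(G_H)\le\sum_{g\ge0}2^{H-g}\,2^{g/2+9/4}\le32\cdot2^H.\tag{5}$$

**Lemma 4.3:** For $H\ge16$, every decomposition of $G_H$ with delay at most $d$ has a subspace of $\Omega\big(H(2^H/H)^{1/d}\big)$ variables.

**Proof:** Let $M$ be the largest number of variables in a subspace. The clique at the root of the binary tree shows that $M\ge H/4$.

Each leaf of the binary tree is a single variable. Let $f(j)$ be the largest number of these *leaf variables* in a region whose subtree of regions has at most $j$ levels. Then $f(1)\le M$ and $f(d)=2^H$.

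For a region $C$, the nodes whose cliques meet $C$ form a subtree $T_C$ of the binary tree. Call a node of $T_C$ *dead* if its clique misses $C-X(C)$. Its whole clique then lies in $\sigma C\cup X(C)$, so the dead cliques have at most $M$ variables in all. The children of $C$ correspond to the components left when the dead nodes are removed from $T_C$.

Fix a real number $g$ with $0<g\le H$.

- At most $M2^g$ leaves lie at or below dead nodes of height at most $g$.
- At most $4M/g$ dead nodes have height greater than $g$.
- Every other leaf variable of $C$ lies in a component whose top is either the top of $T_C$ or a child of a dead node of height greater than $g$. There are at most $1+8M/g\le12M/g$ such components.

Hence $f(j)\le M2^g+(12M/g)f(j-1)$ for $2\le j\le d$.

Choose $g=(j-1)H/(2d)$, and put $\alpha=2^{H/(2d)}$, $\beta=24M/H$ and $\gamma=\max(\alpha,\beta)$. Then

$$f(j)\le M\gamma^{j-1}+\frac{\gamma d}{j-1}f(j-1).$$

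Since $d^{j-1}/(j-1)!\ge1$, induction gives $f(j)\le jM\gamma^{j-1}d^{j-1}/(j-1)!$. Taking $j=d$ and using $M\le H\gamma$, we get $2^H\le H(2e\gamma)^d$. Thus $\rho=(2^H/H)^{1/d}$ satisfies $\rho\le2e\gamma$.

If $\gamma=\beta$, this says $M=\Omega(H\rho)$. Suppose instead that $\gamma=\alpha$. From $H\le2^{H/4}$ we get $\alpha^{3/2}\le\rho\le2e\alpha$. So $\rho\le(2e)^3$, and $M\ge H/4$ suffices. □

## 5 The Tradeoff Between States and Delay

Throughout this section $N$ exceeds a suitable absolute constant.

**Theorem 5.1:** For $d\ge250\log N$,

$$F(N,d)=\Theta\left(N+\frac{N^2}{d\lg(N/d)}+\frac{N^3}{d^5\log^3N}\right).$$

**Proof:** The upper bound is Theorem 3.4. We prove the lower bound term by term.

- The first term is attained by $\lfloor N/2\rfloor$ isolated binary variables.
- If $N<32d$, the second term is $O(N)$. Otherwise let $k\ge1$ be largest with $16kd\,2^k\le N$, and put $n=8kd$. Then $S(M_{n,k})\le N$, $k2^k\ge N/(64d)$ and $k\le\lg(N/d)$. By (3),
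$$S(M_{n,k},d)\ge4kd\,4^k=\Omega\left(\frac{N^2}{d\lg(N/d)}\right).$$
- If $N<80d^2$, the third term is $O(N)$. Otherwise let $k\ge1$ be largest with $40kd^22^k\le N$, and put $n=20kd^2$. Then $S(M_{n,k})\le N$ and $2^k\ge N/(160d^2\log N)$. By (4) and $\lambda\le k$,
$$S(M_{n,k},d)\ge d\,8^k=\Omega\left(\frac{N^3}{d^5\log^3N}\right).\qquad\square$$

We next bound the maximal clique state size as well. Let $F_K(N,d)$ be the maximum of $S(G,d)$ over networks that have a decomposition with at most $N$ states in total and at most $K$ in each subspace.

**Theorem 5.2:** There is a constant $c$ such that, if $K\ge4$, $d\ge c\log N$ and $N\ge cKd^2\log K$, then

$$F_K(N,d)=\Theta\left(NK+\frac{NK^2}{d\lg(K/d)}\right).$$

For $n$ subspaces of $K$ states, tripling the width gives a bound of order $nK^3$. The theorem replaces this by $nK^2+nK^3/(d\lg(K/d))$.

**Proof:** For the lower bound, take $k=\lfloor\log K\rfloor-1$ and $n=\lfloor N/2^{k+1}\rfloor$. Then $n\ge20kd^2$ if $c\ge20$, and (3) and (4) give the two terms.

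For the upper bound, reduce the given decomposition. Let $h\ge250\log N$ be an integer, and put $\lambda=\lceil\frac12\lg(K/h)\rceil$ and $N'=Kh\lambda$. Note that $\lambda\le\log K\le h$.

The *trunk* consists of the nodes whose subtrees have more than $N'$ states. It has at most $N/N'$ leaves. Cutting it just below each of its branching nodes gives at most $2N/N'$ chains. If the trunk is empty, only step 3 below is needed.

1. For each chain $P$, take $R_m=B_m$ and apply Lemma 3.2. Join the covers of the pieces along a balanced binary tree. All ends weigh at most $K$, so this gives a closed cover with $O(h)$ levels and at most $s(P)\big(2^\lambda K+K^2/(h\lambda)\big)$ states.

2. The chains form a tree. Label each chain by its last subspace. The chains whose labels contain a given variable form a subtree, and the set $R_0$ of a chain lies in the label of its parent.

   Every tree on $q\ge2$ nodes has a tree decomposition with at most three nodes per bag and diameter $O(\log q)$ (Bodlaender and Hagerup, 1998, the case $k=1$). After reduction it has at most $q$ bags. Apply this to the tree of chains, using one bag if there is only one chain. Replace each bag by the union of its labels. This preserves running intersection and uses at most $2NK^3/N'=2NK^2/(h\lambda)$ states.

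   Attach the cover of each chain below a bag containing that chain and its parent, if any. Any variable that the cover shares with the rest of the construction lies in $R_0\cup B_m$, and hence at both ends of the new edge.

3. Each maximal subtree outside the trunk has $U\le N'$ states. Cover it by Theorem 3.4 with at most $h$ levels, and attach the cover below a node containing its former parent, if any. By (1), $\psi(U/h)=O(K)$ and $\psi(U)=O(Kh)$. So the cover has $O(UK+UK^2/h^3)$ states.

The result has $O(h)$ levels and $O\big(2^\lambda NK+NK^2/(h\lambda)\big)$ states. Since $2^\lambda=O(1+\psi(K/h))$, taking $h$ to be a small constant fraction of $d$ proves the bound. □

Below logarithmic delay the price is no longer polynomial.

**Theorem 5.3:** For every $d\ge1$,

$$\log F(N,d)=\Theta\big((N/\log N)^{1/d}\log N\big).$$

In particular, $F(N,d)=N^{O(1)}$ if and only if $d=\Omega(\log N)$.

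**Proof:** The lower bound follows from (5) and Lemma 4.3 with $H=\lfloor\log N\rfloor-5$.

The upper bound is a standard separator argument, which we include because the exact number of levels matters. Put $L=\log N$ and $a=\lceil(N/L)^{1/d}\rceil\ge2$. Let $T$ be a decomposition with at most $N$ states. Its subspaces have at most $L$ bits, and $\|V\|\le N\le La^d$. Assign each variable to one node containing it.

We claim the following for all $j\ge1$. If $\|C\|\le La^j$ and $\|\sigma C\|\le2aL$, then the subgraph on $C\cup\sigma C$ has a decomposition with at most $j$ levels, with $\sigma C$ in its root, and with at most $6aL$ bits in each subspace.

For $j=1$, one subspace suffices. Let $j>1$. In a tree with nonnegative node weights, at most $a$ nodes can be removed so that every component has at most $1/a$ of the total weight. To find them, repeatedly choose a lowest node whose remaining subtree exceeds this amount, and discard that subtree.

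Do this in $T$ for the bits of $C$, and again for the bits of $\sigma C$. Close the chosen nodes under lowest common ancestors. This gives a set $Z$ of at most $4a$ nodes, and each component of $T-Z$ is adjacent to at most two of them.

Let $X$ be the set of variables of $C$ that occur at nodes of $Z$. For a component $D$ of $T-Z$, let $C_D$ be the set of variables of $C-X$ assigned to $D$. These variables occur only in $D$. So a neighbor of $C_D$ either occurs at a node of $Z$ adjacent to $D$, or is a variable of $\sigma C$ assigned to $D$. Thus

$$\sigma C_D\subseteq X\cup\sigma C,\qquad\|\sigma C_D\|\le2L+2L\le2aL,\qquad\|C_D\|\le La^{j-1}.$$

Take $X\cup\sigma C$ as the root, and put the decompositions given by induction below it. This proves the claim.

Apply the claim with $C=V$ and $j=d$. After reduction there are at most $N$ subspaces, so $\log F(N,d)\le L+6aL$. □

Table 1 collects the results, with $d^*=N^{1/4}/\sqrt{\log N}$.

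| Delay $d$ | Worst-case total number of states |
|---|---|
| constant | $2^{\Theta(N^{1/d}(\log N)^{1-1/d})}$ |
| $\lceil250\log N\rceil$ | $\Theta(N^3/\log^8N)$ |
| $250\log N\le d\le d^*$ | $\Theta(N^3/(d^5\log^3N))$ |
| $d^*\le d\le N/2$ | $\Theta(N^2/(d\log(N/d)))$ |

Table 1: The price of delay $d$ for networks with $S(G)\le N$

Finally we turn to parallel reasoning, in an idealized model that ignores communication and the time for adding partial results. The levels are processed in turn, and a level with $s$ states takes $\lceil s/p\rceil$ steps on $p$ processors. With one processor, the best time is $S(G)$.

**Corollary 5.4:** Let $2\le p\le N^{3/2}$. In this model, every network with $S(G)\le N$ has a decomposition that takes $O(N/\sqrt{p\log p})$ steps. For some such network, every decomposition takes $\Omega(N/\sqrt{p\log p})$ steps.

**Proof:** A reduced decomposition with $S$ states and delay $D$ takes between $\max(S/p,D)$ and $S/p+D$ steps. Any other decomposition takes at least the lower of these two bounds for its reduction.

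Put $d=\lceil N/\sqrt{p\log p}\,\rceil$, which is at least $250\log N$ for large $N$. In Theorem 5.1 the second term is $\Theta(pd)$ and the first is $O(pd)$. The ratio of the third term to $pd$ is

$$O\left(\frac{p^2\log^3p}{N^3\log^3N}\right)=O(1).$$

Hence $F(N,d)=\Theta(pd)$, which gives the upper bound. For a network attaining $F(N,d)$, every decomposition has delay greater than $d$ or has $\Omega(pd)$ states. This gives the lower bound. □

## 6 Conclusions

The worst-case total number of states needed for delay $d$ has been determined up to a constant factor for $d\ge250\log N$, and up to a constant factor in the exponent for smaller $d$. Binary Markov chains attain the two superlinear terms in the first range, and tapered trees attain the bound in the second. In the level-by-level model, the speedup guaranteed by $2\le p\le N^{3/2}$ processors is of order $\sqrt{p\log p}$.

The lower bounds concern decompositions, and not every possible method of inference. The constant 250 has not been optimized, and the exact exponent of $N$ at delay $\delta\log N$ remains open for small constants $\delta$.
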